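# Iterated Limits of Explicit Methods Cannot Solve All Monotone Equilibrium Problems on Sets with Empty Intrinsic Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we consider equilibrium problems in a Hilbert space whose function $f$ is monotone, upper hemicontinuous in its first variable, and convex and subdifferentiable in its second variable. The proximal point method needs nothing more, whereas extragradient methods are analysed under stronger regularity assumptions. Suppose that the closed convex feasible set has empty intrinsic core, as the positive cone of $\ell^2$ does. Starting from deterministic algorithms that examine finitely many functions $f(x,\cdot)$, we allow nested weak limits of any finite or countable depth. We prove that no such procedure solves all the strongly monotone problems of the class. The cause is not a lack of information: for every dense subset $D$ of any closed convex feasible set, the values of $f$ on $D\times D$ determine the solution set. Both results also hold for maximal monotone operators with closed domain.

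**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15, 03E15.

**Key words.** Equilibrium problem, extragradient method, lower bound, tower of algorithms, intrinsic core, maximal monotone operator.

## 1. Introduction

Throughout the paper, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $f:C\times C\to\mathbb R$, the equilibrium problem asks for a point $x^*\in C$ such that
$$f(x^*,y)\ge0\quad\text{for every }y\in C.$$
We write $E(f)$ for its solution set and call $f(x,\cdot)$ the *section* of $f$ at $x$. The standard hypotheses, in the form listed by Strodiot, Nguyen and Vuong [17], are

- (A1) $f(x,x)=0$ for all $x\in C$;
- (A2) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
- (A3) $\limsup_{t\to0^+}f(x+t(z-x),y)\le f(x,y)$ for all $x,y,z\in C$;
- (A4) every section is convex, lower semicontinuous, and subdifferentiable at every point of $C$.

They guarantee that, for $r>0$ and $x\in H$, exactly one point $z\in C$ satisfies
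$$f(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\text{for every }y\in C.\tag{1}$$
Combined with hybrid or shrinking projections, the proximal step (1) yields strongly convergent methods for equilibrium and fixed point problems [11, 19].

However, (1) is itself an equilibrium problem. In [17] it is replaced by a convex program and an Armijo linesearch, so that an iteration involves only finitely many sections. The price is that (A3) is strengthened to joint weak continuity on an open set containing $C\times C$. Joint weak continuity is also assumed in later methods for nonmonotone problems [6, 18]. The recent algorithms of [7] avoid it under other hypotheses.

This raises the question whether the proximal step can be eliminated under (A1)–(A4) alone. A counterexample to one algorithm would not settle it. Neither would a counterexample to all convergent sequences of explicit steps, because irregular problems are commonly treated by several nested limits: one regularizes, discretizes, and solves each discrete problem iteratively.

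Our aim is to exclude all these possibilities at once. We obtain the following results.

1. If $C$ has empty intrinsic core, then no deterministic procedure built from finite explicit algorithms by nested weak limits solves all the strongly monotone problems satisfying (A1)–(A4). The depth of nesting may be any countable ordinal, and the worst-case error is bounded below by a constant depending only on $C$ (Theorem 3.4).
2. Two maximal monotone operators with the same closed convex domain coincide if they agree on a dense subset of it (Theorem 4.2). It follows that, under (A1)–(A4), the values of $f$ on $D\times D$ determine $E(f)$ for every dense set $D\subset C$.

Thus, on a separable set with empty intrinsic core, the solution of a strongly monotone problem is determined by countably many values of $f$, but no Borel map recovers it from them (Corollary 4.4).

Nested limits of algorithms are the towers of Doyle and McMullen [9] and of the solvability complexity index theory [2, 10]. In that language our problem has infinite index, and towers of countable transfinite height do not help. The closest analogue that we know is the theorem of Dougherty and Kechris [8] that antidifferentiation is not a Borel operation. The recovery of a maximal monotone operator from a dense set is known when the domain has interior points [4], and existence theorems with hypotheses on special dense sets are given in [13]. Our proofs use three classical devices: the resisting oracle [14], the monotonicity associated with a saddle function [16], and the Baire category argument for bounded subgradients [20].

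Section 2 defines explicit procedures and collects preliminary results. The lower bound is proved in Section 3. Section 4 treats multivalued variational inequalities and the determination theorem.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$, and $B(x,r)$ for an open ball. Affine functions are always continuous and defined on $H$. A subgradient of $\varphi:C\to\mathbb R$ at $y$ is a vector $u\in H$ such that $\varphi(z)\ge\varphi(y)+\langle u,z-y\rangle$ for all $z\in C$. For convex $\varphi$ and $x,y\in C$ we put
$$D\varphi(x,y)=\lim_{t\to0^+}\frac{\varphi(x+t(y-x))-\varphi(x)}t.$$
This limit is also the infimum of the quotients over $t\in(0,1]$.

**Lemma 2.1.** [3, 5] *If $f$ satisfies (A1)–(A4), then (1) has a unique solution for all $r>0$ and $x\in H$.*

Let $\mathcal M(C)$ be the class of functions satisfying (A1)–(A4) and
$$f(x,y)+f(y,x)\le-\|x-y\|^2\quad\text{for all }x,y\in C.$$
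Applying Lemma 2.1 to $f(x,y)-\langle x,y-x\rangle$, we see that each $f\in\mathcal M(C)$ has exactly one solution $x_f$. Moreover,
$$f(x,x_f)\le-\|x-x_f\|^2\quad\text{for every }x\in C.\tag{2}$$

**Definition 2.2.** A *finite algorithm* is a deterministic rule which, given the sections received so far, either queries a point $y\in C$ and receives the whole section $f(y,\cdot)$, or stops and returns a point of $H$. It must stop after finitely many queries for every $f\in\mathcal M(C)$.

The resulting map from $\mathcal M(C)$ to $H$ is an *explicit procedure of height* $0$. For a countable ordinal $\alpha>0$, a map $\Gamma:\mathcal M(C)\to H$ is an *explicit procedure of height* $\alpha$ if there are explicit procedures $\Gamma_n$ of heights less than $\alpha$ such that $\Gamma_n(f)\rightharpoonup\Gamma(f)$ for every $f\in\mathcal M(C)$.

No computability or measurability is required of a finite algorithm. It knows $C$ and can solve exactly any subproblem formed from the sections it has received. For instance, take either algorithm of [17], with the identity as fixed point mapping and a fixed rule for selecting subgradients, and interrupt it after $n$ queries. This gives a finite algorithm. Weak convergence of the iterates for all $f\in\mathcal M(C)$ would give a procedure of height one.

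The *intrinsic core* $\operatorname{icr}C$ is the set of points $c\in C$ such that, for each $z\in C$, there is $t>0$ with $c+t(c-z)\in C$. It is empty for the positive cones of $\ell^2$ and $L^2(0,1)$, and for the compact set $\{x\in\ell^2: x\ge0,\ \sum nx_n\le1\}$. Indeed, in each of these sets and for each of its points $c$, some element is not dominated by any multiple of $c$.

**Lemma 2.3.** *Suppose that $\operatorname{icr}C=\emptyset$, and let $Y\subset C$ be finite and nonempty. There exists $z\in C$ such that, for every $\varepsilon>0$, some affine function $\xi$ satisfies*
$$\xi\ge0\text{ on }C,\qquad \xi(z)=1,\qquad \xi\le\varepsilon\text{ on }Y.$$

*Proof.* Let $c$ be the barycenter of $Y$. Choose $z\in C$ with $c+t(c-z)\notin C$ for all $t>0$. For each $t$, separation gives an affine function $\xi$, nonnegative on $C$, with $(1+t)\xi(c)<t\xi(z)$. Then $\xi(z)>0$, and we normalize so that $\xi(z)=1$. For $y\in Y$ we get $\xi(y)\le|Y|\xi(c)\le|Y|t$. ■

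By a *tree* we mean a set $T$ of finite sequences of positive integers with the following properties. It contains the empty sequence $\varnothing$, it is closed under taking initial segments, and it has no infinite branch. Moreover, each $\sigma\in T$ is either a *leaf*, with no extension $\sigma n$ in $T$, or an *inner node*, with $\sigma n\in T$ for all $n\ge1$. Since there is no infinite branch, we can argue by induction from the leaves to the root.

Let $T_\sigma$ consist of $\sigma$ and its extensions in $T$. For an inner node, put
$$T_{\sigma,n}=\{\sigma\}\cup\bigcup_{i>n}T_{\sigma i}.$$
A *labelling* is a map $\omega:T\to\{0,1\}$ such that, for each inner node $\sigma$, we have $\omega(\sigma n)=\omega(\sigma)$ for all large $n$.

**Lemma 2.4.** *For every countable ordinal $\alpha$ there are a tree $T$ and labellings $\omega_\zeta$, $\zeta\in\{0,1\}^{\mathbb N}$, such that*

1) *the map $\zeta\mapsto\omega_\zeta(\sigma)$ is continuous for each leaf $\sigma$;*
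2) *the set $\{\zeta:\omega_\zeta(\varnothing)=1\}$ is not of the form $\{\varphi>0\}$ with $\varphi$ a real function of Baire class at most $\alpha$.*

*Proof.* Consider the sets $\{\zeta:\omega_\zeta(\varnothing)=1\}$ obtained from all trees and families of labellings satisfying 1). They include the clopen sets. Their indicators are closed under pointwise sequential limits, as one sees by attaching a sequence of trees to a new root. By the monotone class theorem, every Borel set is obtained.

On the other hand, if $\varphi$ is of Baire class at most $\alpha$, then $\{\varphi>0\}$ belongs to $\mathbf\Sigma^0_{\alpha+1}$. Some Borel subset of $\{0,1\}^{\mathbb N}$ does not belong to that class [12, Theorems 24.3 and 22.4]. ■

## 3. The lower bound for explicit procedures

In this section $\operatorname{icr}C=\emptyset$. Fix $o\in C$. By Lemma 2.3, there are $z_0\in C$ and an affine function $\xi_0$, nonnegative on $C$, with $\xi_0(z_0)=1$ and $\xi_0(o)\le1/16$. Let $e_0\ne0$ be its gradient, and put
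$$r=\frac1{32\|e_0\|},\qquad M=(\|z_0-o\|+r)^2,\qquad \kappa=\min\{1,\xi_0\}.$$

We encode a labelled tree in an equilibrium problem. For a suitable choice of the data, the solution will reveal the label of the root, while each query will reveal only the labels of finitely many leaves.

**CONSTRUCTION**

**Step 0.** Take a tree $T$, a labelling $\omega$, and affine functions $\xi_1,\xi_2,\dots$ that are nonnegative on $C$.

**Step 1.** Let $m(\tau)$ be the sum of the entries of $\tau$. Put $\varepsilon_\tau=4^{-m(\tau)}$ and $\ell_j=4^{j^2}$. For $\tau=\sigma n\in T$, define
$$h_\tau=\varepsilon_\tau-\ell_{2m(\tau)}\,\xi_n,\qquad g_\tau=\varepsilon_\tau-\ell_{2m(\tau)+1}\,\xi_n.$$

**Step 2.** Define the *reward* $\theta_\sigma=\omega(\sigma)+\sum_\tau h_\tau$, where $\tau$ runs over the nonempty initial segments of $\sigma$, including $\sigma$ itself.

**Step 3.** A *load* is a finitely supported nonnegative measure $s$ on $T$ with $s(T)\le1$. For $b\in C$, define the *penalty* by $\Phi_\sigma(b,s)=0$ at a leaf and, at an inner node, by
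$$\Phi_\sigma(b,s)=\sup_{n\ge1}\Psi_{\sigma,n}(b,s)^+,\qquad
\Psi_{\sigma,n}(b,s)=2s(T_{\sigma,n})+g_{\sigma n}(b)+\sum_{i\le n}\Phi_{\sigma i}(b,s).$$

**Step 4.** For $a,b\in C$, put
$$V(a,b)=\sup\Big\{\sum_\sigma s(\sigma)\theta_\sigma(a)-\Phi_\varnothing(b,s)\ :\ s\text{ a load},\ s(T)\le\kappa(b)\Big\}.$$

**Step 5.** Put $G(x,y)=V(y,x)-V(x,y)$ and
$$f_0(x,y)=\lim_{t\to0^+}\frac{G(x,x+t(y-x))}t,\qquad f(x,y)=Mf_0(x,y)+\langle x-o,y-x\rangle.$$

We first show that $f\in\mathcal M(C)$. For $x\in C$, write $C_x=\frac12(x+C)$. This set contains $x+t(y-x)$ whenever $y\in C$ and $0\le t\le1/2$.

**Lemma 3.1.** *The following statements hold.*

1) *We have $0\le\Phi_\sigma(b,s)\le2s(T_\sigma)+\varepsilon_\sigma/2$. The function $V$ is finite, convex in $a$ and concave in $b$.*
2) *If $h_{\sigma n}(x)\le0$, then $g_{\sigma n}\le-2$ on $C_x$.*
3) *Let $\sigma$ be an inner node with $g_{\sigma n}(x)\le\varepsilon_{\sigma n}/2$ for all $n$. Then $h_\tau\le-2$ and $g_\tau\le-2$ on $C_x$ for every $\tau\in T_\sigma$ having at least two more entries than $\sigma$.*

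*Proof.* 1) By induction,
$$\Psi_{\sigma,n}(b,s)\le2s(T_\sigma)+\varepsilon_{\sigma n}+\tfrac12\sum_{i\le n}\varepsilon_{\sigma i}\le2s(T_\sigma)+\left(\tfrac14+\tfrac16\right)\varepsilon_\sigma.$$
Since $\theta_\sigma\le2$ on $C$, we get $-1/2\le V\le2$. As a supremum of affine functions, $V(\cdot,b)$ is convex. By induction, $\Phi_\sigma$ is jointly convex in $(b,s)$. As $\kappa$ is concave, $V(a,\cdot)$ is concave.

2) and 3) On $C_x$ we have $\xi_n\ge\xi_n(x)/2$. Also $\ell_{j+1}/\ell_j=4^{2j+1}$. Hence, for $j\ge1$,
$$\ell_j\xi_n(x)\ge4^{-j}/2\quad\Longrightarrow\quad \ell_i\xi_n\ge4\text{ on }C_x\text{ for all }i>j.$$
For 2), take $j=2m(\sigma n)$. For 3), let $n$ be the last entry of $\tau$ and take $j=2m(\sigma n)+1$, which is less than $2m(\tau)$. ■

We say that an inner node $\sigma$ is *cut at* $x$ if $g_{\sigma n}(x)>\varepsilon_{\sigma n}/2$ for some $n$. The least such $n$ is denoted by $j(\sigma)$.

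Let $R_x$ be the smallest set which contains $\varnothing$ and, with each of its cut nodes $\sigma$, the nodes $\sigma1,\dots,\sigma j(\sigma)$. By König's lemma, $R_x$ is finite. Its elements that are not cut are called its *ends*. An end may be a leaf or an inner node of $T$.

We call a function on $C$ *simple* if it is the sum of an affine function and finitely many functions of the form
$$\sup_n w_n^+,\qquad\text{where }w_n\text{ is affine},\quad w_n\le\gamma_n\text{ on }C,\quad 0\le\gamma_n\to0.\tag{3}$$
Simple functions are convex. They are also continuous, because (3) is a uniform limit of finite maxima.

**Proposition 3.2.** *For each $x\in C$ there is a ball $U$ centered at $x$ such that, for all $a,b\in U\cap C_x$,*
$$V(a,b)=\max\Big\{\sum_{i=1}^Is_i\vartheta_i(a)-\max_{1\le k\le K}\big(c_k\cdot s+\psi_k(b)\big)\ :\ s\in\mathbb R^I_+,\ \sum_is_i\le\kappa(b)\Big\},\tag{4}$$
*where $I$ and $K$ are finite, $c_k\in\mathbb R^I$, and the functions $\vartheta_i,\psi_k$ are simple.*

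*If all the ends of $R_x$ are leaves, then the right-hand side depends only on $R_x$, on the labels of these leaves, and on the functions $\xi_n$ for which $n$ occurs as an entry in $R_x$.*

*Proof.* Choose $U$ so that $g_{\sigma j(\sigma)}>\varepsilon_{\sigma j(\sigma)}/2$ on $U$ for all cut nodes $\sigma\in R_x$. We shall reduce $U$ finitely many times. Let $a,b\in U\cap C_x$.

*Step 1. The cut nodes.*

Let $\sigma\in R_x$ be cut, and write $j=j(\sigma)$. Then $\Psi_{\sigma,j}>0$. For $n>j$, Lemma 3.1 gives
$$\Psi_{\sigma,n}-\Psi_{\sigma,j}=g_{\sigma n}(b)-g_{\sigma j}(b)+\sum_{j<i\le n}\big(\Phi_{\sigma i}-2s(T_{\sigma i})\big)\le\left(\tfrac14-\tfrac12+\tfrac16\right)\varepsilon_{\sigma j}<0.$$
Consequently, for every load,
$$\Phi_\sigma=\max_{n\le j(\sigma)}\Psi_{\sigma,n}.\tag{5}$$

Now delete the mass $\mu=s(T_{\sigma,j})$ carried by $T_{\sigma,j}$. Every term in (5) decreases by $2\mu$, and so does $\Phi_\sigma$.

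The same decrease occurs successively at each ancestor $\rho$ of $\sigma$. Indeed, $\rho$ is a cut node of $R_x$, so (5) applies to it. If $\sigma\in T_{\rho i}$, then $\Psi_{\rho,n}$ decreases by $2\mu$ through its first term when $n<i$, and through $\Phi_{\rho i}$ when $n\ge i$.

Thus $\Phi_\varnothing$ decreases by $2\mu$, while the reward decreases by at most $2\mu$. We may therefore restrict the supremum defining $V$ to loads carried by the sets $T_\sigma$ with $\sigma$ an end.

For these loads, (5) expresses $\Phi_\varnothing$ as a maximum of finitely many finite sums. The terms of these sums are of the form $g_\tau(b)$ with $\tau\in R_x\setminus\{\varnothing\}$, or $2s(T_\sigma)$ or $\Phi_\sigma(b,s)$ with $\sigma$ an end. If all the ends are leaves, both assertions follow.

*Step 2. The ends that are inner nodes.*

Let $\sigma$ be such an end. We shall move mass only within $T_\sigma$, without increasing $\Phi_\sigma$. By Step 1, this does not increase $\Phi_\varnothing$.

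By Lemma 3.1 3) and induction, $\Phi_\tau(b,s)=0$ for every proper extension $\tau$ of $\sigma$. The same statement gives $\theta_\tau(a)\le\theta_{\sigma i}(a)$ for $\tau\in T_{\sigma i}$. So all the mass in $T_{\sigma i}$ can be moved to $\sigma i$, and
$$\Phi_\sigma(b,s)=\sup_n\big(2s(T_{\sigma,n})+g_{\sigma n}(b)\big)^+.\tag{6}$$
Choose $N$ with $\omega(\sigma n)=\omega(\sigma)$ for $n\ge N$. Then
$$\theta_{\sigma n}=\theta_\sigma+h_{\sigma n}\quad\text{for }n\ge N.$$
We distinguish two cases.

Suppose first that $h_{\sigma n}(x)>0$ for some $n\ge N$. After reducing $U$, we can choose $N'>n$ with $h_{\sigma n}>\varepsilon_{\sigma N'}$ on $U$. Then $\theta_{\sigma n}(a)$ exceeds $\theta_\sigma(a)$ and every $\theta_{\sigma i}(a)$ with $i\ge N'$. Moving the mass of these nodes to $\sigma n$ does not increase (6). Only the nodes $\sigma i$ with $i<N'$ remain. The terms of (6) with index at least $N'$ combine into the simple function $\sup_{i\ge N'}g_{\sigma i}(b)^+$.

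Suppose next that $h_{\sigma n}(x)\le0$ for all $n\ge N$. By Lemma 3.1 2), the terms of (6) with $n\ge N$ vanish. The other terms involve the masses of $\sigma$ and of the nodes $\sigma n$, $n\ge N$, only through their sum. These masses can therefore be replaced by one variable, whose reward is the simple function $\theta_\sigma+\sup_{n\ge N}h_{\sigma n}^+$.

In both cases finitely many variables remain. Moreover, $\Phi_\sigma$ is a finite maximum of sums of a linear function of these variables and a simple function of $b$. Substitution into the expression of Step 1 gives (4). ■

**Proposition 3.3.** *For every choice of the data in Step 0, the function $f$ belongs to $\mathcal M(C)$.*

*Proof.* We begin with (A4). Call a real function on $C$ *exact* if it is a supremum of affine functions and this supremum is attained at each point of $C$. An exact function is convex, lower semicontinuous and everywhere subdifferentiable.

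Fix $x\in C$. Let $\mathcal D$ be the class of convex functions $\varphi$ on $C$ for which $D\varphi(x,\cdot)$ is exact. It contains the affine functions and is stable under sums, nonnegative multiples and finite maxima.

It also contains every function $\varphi$ of the form (3). If $\varphi(x)>0$, then $\varphi$ is a finite maximum of affine functions near $x$. If $\varphi(x)=0$, then
$$D\varphi(x,y)=\lim_{t\to0^+}\sup_n\Big(w_n(y)+\frac{1-t}t\,w_n(x)\Big)^+=\sup\big(\{0\}\cup\{w_n(y):w_n(x)=0\}\big).$$
The limit and the supremum commute because the $n$th term is at most $\gamma_n$. The last supremum is attained for the same reason. Thus $\mathcal D$ contains all simple functions.

Now (4) is a linear program after the introduction of one epigraph variable. For $b=x$, its feasible polyhedron does not depend on $a$. Maximizing over its vertices shows that, on $U\cap C_x$, the function $V(\cdot,x)$ is a finite maximum of functions of the form $\sum_is_i\vartheta_i+\text{constant}$ with $s_i\ge0$.

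For $a=x$, linear programming duality gives
$$-V(x,b)=\max_{(\lambda,\nu)}\Big\{\sum_k\lambda_k\psi_k(b)+\nu\,(-\kappa(b))\Big\}$$
on $U\cap C_x$. Here $(\lambda,\nu)$ ranges over the finitely many vertices of the polyhedron
$$\lambda\ge0,\quad\sum_k\lambda_k=1,\quad\nu\ge0,\quad \nu+\sum_k\lambda_kc_{k,i}\ge\vartheta_i(x)\ \ (1\le i\le I).$$
Since $-\kappa\in\mathcal D$, the function $G(x,\cdot)$ agrees on $U\cap C_x$ with a member of $\mathcal D$. Hence $f_0(x,\cdot)$ is finite and exact, which proves (A4).

Condition (A1) is clear. The function $G(x,\cdot)$ is convex and vanishes at $x$, so $f_0\le G$. Since $G(x,y)+G(y,x)=0$, the function $f_0$ is monotone. Therefore $f(x,y)+f(y,x)\le-\|x-y\|^2$.

Finally, let $x_t=x+t(z-x)$ and fix a sufficiently small $\delta>0$. For all small $t$, the points $x_t$ and $x_t+\delta(y-x_t)$ belong to $U\cap C_x$. The right-hand side of (4) is jointly continuous, as the substitution $s=\kappa(b)s'$ shows. Hence
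$$\limsup_{t\to0^+}f_0(x_t,y)\le\lim_{t\to0^+}\frac{G(x_t,x_t+\delta(y-x_t))}\delta=\frac{G(x,x+\delta(y-x))}\delta.$$
Letting $\delta\to0^+$ proves (A3). ■

We can now prove the lower bound.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of $H$ with $\operatorname{icr}C=\emptyset$. There is a vector $e\in H$ with the following property. For every explicit procedure $\Gamma$ of finite or countable height, there exists $f\in\mathcal M(C)$ such that*
$$|\langle e,\Gamma(f)-x_f\rangle|\ge1.$$

*Proof.* Put $e=8e_0$, and let $\Gamma$ have height $\alpha$. By transfinite induction, $\Gamma$ is built from countably many finite algorithms, which we list as $\Gamma_1,\Gamma_2,\dots$. Take $T$ and $(\omega_\zeta)$ from Lemma 2.4 for this $\alpha$. The argument has four steps.

*Step 1. Choice of the functions $\xi_n$.*

Call $y\in C$ *$n$-settled* if all the ends of $R_y$ are leaves and all the entries occurring in $R_y$ are less than $n$. Since $j(\sigma)$ is defined as a least index, this property depends only on $\xi_1,\dots,\xi_{n-1}$. When it holds, these functions also determine $R_y$. By Proposition 3.2, the section at $y$ is then determined by the labels of the ends of $R_y$. In particular, it has only finitely many possible values.

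Suppose that $\xi_1,\dots,\xi_{n-1}$ have been chosen. Consider all the functions $f$ constructed from $T$, any labelling, and any continuation of this finite sequence. Let $Y_n$ consist of $o$ and of all points $y$ with the following property: for some such $f$ and some $i\le n$, the point $y$ is one of the first $n$ queries of $\Gamma_i$ on $f$, and all the preceding queries are $n$-settled.

The algorithms are deterministic, and each of the preceding queries has finitely many possible answers. So $Y_n$ is finite.

Let $z_n$ be the point given by Lemma 2.3 for $Y_n$. Choose $\delta_n\in(0,2^{-n}]$ with $\delta_n\|z_n-o\|\le2^{-n}r$. By that lemma and a rescaling, there is an affine function $\xi_n$ such that
$$\xi_n\ge0\text{ on }C,\qquad\xi_n(z_n)=1/\delta_n,\qquad\xi_n\le1/\ell_{4n+2}\text{ on }Y_n.\tag{7}$$
This defines the whole sequence. Let $f_\zeta\in\mathcal M(C)$ be the function constructed from it and from $\omega_\zeta$.

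*Step 2. Each map $\zeta\mapsto\Gamma_i(f_\zeta)$ is locally constant.*

We show by induction that every query $y$ of $\Gamma_i$ on $f_\zeta$ is $n$-settled for all large $n$. If this holds for the preceding queries, then $y\in Y_n$ for all large $n$. Given an inner node $\sigma$, take such an $n$ with $n\ge m(\sigma)$. Then $m(\sigma n)\le2n$, and (7) yields
$$\ell_{2m(\sigma n)+1}\,\xi_n(y)\le\ell_{4n+1}/\ell_{4n+2}=4^{-8n-3}<\varepsilon_{\sigma n}/2.$$
Hence every inner node is cut at $y$. All the ends of the finite set $R_y$ are therefore leaves, which completes the induction.

The algorithm makes finitely many queries on $f_\zeta$. Its run is thus unchanged when $\omega_\zeta$ is replaced by a labelling that agrees with it on a certain finite set of leaves. The claim follows from Lemma 2.4 1).

*Step 3. The solution reveals the label of the root.*

Put
$$p=o+\sum_{n\ge1}\delta_n(z_n-o),\qquad p'=\tfrac12(p+z_0).$$
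The partial sums defining $p$ are convex combinations of points of $C$. Hence $p\in C$, $\|p-o\|\le r$, and $\xi_n(p)\ge\delta_n\xi_n(z_n)=1$ for all $n\ge1$. Also $\xi_0(p)<1$ and $1/2\le\xi_0(p')<1$.

On $C_p\cup C_{p'}$ we have $\xi_n\ge1/4$ for all $n\ge1$, so all the functions $h_\tau$ and $g_\tau$ are at most $-2$ there. For $a,b$ in this set, the penalty vanishes and every node other than the root has a negative reward. Thus $V(a,b)=\omega_\zeta(\varnothing)\kappa(b)$. For $x\in\{p,p'\}$ and $y\in C$ we obtain
$$f_\zeta(x,y)=M\omega_\zeta(\varnothing)\big(\xi_0(x)-\xi_0(y)\big)+\langle x-o,y-x\rangle.$$

Let $x^*$ be the solution for $f_\zeta$. If $\omega_\zeta(\varnothing)=0$, then (2) with $x=p$ gives $\|x^*-p\|\le\|p-o\|\le r$. Hence
$$\xi_0(x^*)\le\tfrac1{16}+2r\|e_0\|=\tfrac18.\tag{8}$$
If $\omega_\zeta(\varnothing)=1$, then (2) with $x=p'$ gives
$$M\big(\xi_0(p')-\xi_0(x^*)\big)\le\|p'-o\|\,\|x^*-p'\|-\|x^*-p'\|^2\le\tfrac14\|p'-o\|^2\le\tfrac M{16}.$$
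In this case
$$\xi_0(x^*)\ge\tfrac12-\tfrac1{16}>\tfrac38.\tag{9}$$

*Step 4. The procedure fails.*

By Step 2 and the weak continuity of $\xi_0$, the function
$$\varphi(\zeta)=\xi_0(\Gamma(f_\zeta))-\tfrac14$$
is of Baire class at most $\alpha$. Suppose that $|\langle e,\Gamma(f_\zeta)-x_{f_\zeta}\rangle|<1$ for every $\zeta$. Then (8) and (9) give
$$\{\varphi>0\}=\{\zeta:\omega_\zeta(\varnothing)=1\},$$
contrary to Lemma 2.4 2). ■

**Remark 3.5.** On a set with empty intrinsic core, the weak continuity assumption of [17, Theorems 3.7 and 3.9] cannot be replaced by (A3), even for strongly monotone functions and with the identity as fixed point mapping. No other deterministic linesearch or choice of cuts can repair this, nor can any nesting of explicit methods.

Moreover, the solution of each of our examples is the point defined by (1) for the function $Mf_0$, with $x=o$ and proximal parameter $1$. So it is a single proximal step that cannot be implemented.

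## 4. The case of multivalued variational inequalities

Let $A$ be a maximal monotone operator with domain $C$. By maximality, its values already contain the normal cone contributions. Its zeros are therefore the solutions of the following multivalued variational inequality: find $x\in C$ and $u\in Ax$ with $\langle u,y-x\rangle\ge0$ for all $y\in C$.

For $f$ satisfying (A1)–(A4), let $A_fx$ be the subdifferential of $f(x,\cdot)$ at $x$. This operator is monotone, its domain is $C$, and its set of zeros is $E(f)$. By Lemma 2.1, $I+A_f$ is onto, so $A_f$ is maximal monotone (see also [1]).

Explicit procedures for operators are defined as in Definition 2.2, a query at $y$ returning the whole set $Ay$.

**Theorem 4.1.** *If $\operatorname{icr}C=\emptyset$, then no explicit procedure of finite or countable height returns the zero of every maximal monotone operator with domain $C$ that is strongly monotone with modulus $1$.*

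*Proof.* For $f\in\mathcal M(C)$, the operator $A_f$ belongs to this class, and $A_fy$ is determined by the section at $y$. Such a procedure would thus contradict Theorem 3.4. ■

Nevertheless, the values on any dense set contain all the information about the operator. We use two standard facts. The graph of a maximal monotone operator is sequentially closed for strong convergence of the points and weak convergence of the values. A monotone operator is locally bounded at the interior points of its domain [15].

**Theorem 4.2.** *Let $C$ be any nonempty closed convex subset of $H$, and let $A$ and $A'$ be maximal monotone operators with domain $C$. If $Ad=A'd$ for all $d$ in a dense subset $D$ of $C$, then $A=A'$.*

*Proof.* Suppose that the closure $Z$ of $\{y\in C:Ay\ne A'y\}$ is nonempty.

*Step 1. Localization.*

Let $L_k$ be the set of points at which both operators have a value of norm at most $k$. These sets are closed and cover $C$. By Baire's theorem, there are an integer $k$ and an open ball $O$ with $\emptyset\ne Z\cap O\subset L_k$.

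Choose $p\in O\cap C$ with $Ap\ne A'p$. By symmetry, we may assume that there is $u\in Ap\setminus A'p$. For $\lambda>0$ put
$$p'=(I+\lambda A')^{-1}(p+\lambda u),\qquad u'=u+(p-p')/\lambda\in A'p'.$$
Then $p'\ne p$. For any $v\in A'p$, nonexpansiveness of the resolvent gives $\|p'-p\|\le\lambda\|u-v\|$. We take $\lambda$ so small that $p'\in O$.

Put $q=(p+p')/2$ and $h=(p'-p)/2$. Then $\langle u,h\rangle>\langle u',h\rangle$. By monotonicity, the two operators have disjoint values on the open segment $(p,p')$, which is therefore contained in $Z$.

For $z\in C$, $v\in Az$ and $v'\in A'z$, we have
$$\langle v-u,h+z-q\rangle\ge0,\qquad\langle u'-v',h+q-z\rangle\ge0.\tag{10}$$
Hence there are numbers $\alpha_1>\alpha_2$ and $\rho\in(0,\|h\|)$, with $B(q,\rho)\subset O$, such that
$$\langle v,h'\rangle\ge\alpha_1,\qquad\langle v',h'\rangle\le\alpha_2\tag{11}$$
whenever $z\in C\cap B(q,\rho)$, $\|h'-h\|\le\rho$, and the vectors $v\in Az$, $v'\in A'z$ have norm at most $k$.

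Call a segment $[z_1,z_2]$ *flat* if $z_2-z_1$ is a positive multiple of such a vector $h'$. A flat segment with endpoints in $Z\cap B(q,\rho)$ is contained in $Z$. Indeed, its endpoints belong to $L_k$. By (11) and monotonicity, at an intermediate point every value of $A$ has inner product at least $\alpha_1$ with $h'$, and every value of $A'$ has inner product at most $\alpha_2$.

*Step 2. The set $Z$ contains a neighborhood of $q$ in $C$.*

Choose $\delta\in(0,1)$ with $\delta\|h\|<\rho$, and let $y\in C\cap B(q,\delta\rho)$. If $y-q$ is parallel to $h$, then $y\in(p,p')\subset Z$. Otherwise, consider the triangle $\Delta\subset C\cap B(q,\rho)$ formed by the points
$$z(t,s)=q+t\delta h+s(y-q),\qquad s\ge0,\quad|t|+s\le1.$$
Its base lies in $Z$. A segment in $\Delta$ whose slope in the coordinates $(t,s)$ has absolute value at most $1$ is flat, when oriented by increasing $t$.

If a point of $\Delta$ belongs to $Z$, then so do the segments joining it to the endpoints of the base. So do the horizontal segments between those two segments. It follows that
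$$Z\cap\Delta=\{z(t,s):|t|\le1,\ 0\le s\le\phi(t)\}$$
for a $1$-Lipschitz function $\phi$. We must show that $\phi(0)=1$.

First, $\phi(0)>0$. Indeed, let $0<s<1$ and suppose that $w\in Az(0,s)\cap A'z(0,s)$. Adding the inequalities (10) gives
$$2s\langle w,y-q\rangle\ge\langle u-u',h\rangle+s\langle u+u',y-q\rangle.$$
For a fixed $v_y\in Ay$, monotonicity gives $\langle w,y-q\rangle\le\langle v_y,y-q\rangle$. These two inequalities are incompatible for small $s$.

Now suppose that $\phi(0)<1$. Then $z(0,\phi(0))$ lies in the relative interior of $\Delta$. Let $\pi$ be the orthogonal projection onto the plane spanned by $h$ and $y-q$. The restriction of $\pi A$ to $\Delta$ is a monotone operator in dimension two, so it is bounded near this point.

For $t$ near $0$, put $z_t=z(t,\phi(t))$. At the points $z(t,s)\in\Delta$ with $s>\phi(t)$, the operators $A$ and $A'$ agree. Let $w_t$ be a cluster point of projections of their values as $s\downarrow\phi(t)$. The vectors $w_t$ form a bounded family in a plane, and
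$$\langle w_t-v,z_t-z\rangle\ge0\quad\text{for all }z\in\Delta\text{ and }v\in Az\cup A'z.\tag{12}$$

For $t<t'$, the segment $[z_t,z_{t'}]$ is flat, with some direction $h'$, and its endpoints belong to $L_k$. By (11) and (12),
$$\langle w_{t'},h'\rangle\ge\alpha_1,\qquad\langle w_t,h'\rangle\le\alpha_2.$$
Thus $\|w_{t'}-w_t\|\ge(\alpha_1-\alpha_2)/(\|h\|+\rho)$ whenever $t\ne t'$. This is impossible for an infinite bounded family in a plane. Therefore $\phi(0)=1$, that is, $y\in Z$.

*Step 3. The contradiction.*

By Step 2, some $d\in D\cap B(q,\rho)$ belongs to $Z$, and hence to $L_k$. An element of $Ad=A'd$ of norm at most $k$ then satisfies both inequalities in (11), which is impossible. ■

The next lemma allows us to pass from whole sections to values.

**Lemma 4.3.** *Let $\varphi:C\to\mathbb R$ be subdifferentiable at every point of $C$, and let $D$ be dense in $C$. Then, for every $y\in C$,*
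$$\varphi(y)=\sup_{\varepsilon>0}\ \inf\{\varphi(d):d\in D\cap B(y,\varepsilon)\}.$$

*Proof.* The function $\varphi$ is convex and lower semicontinuous. This gives the inequality $\le$ and shows that $\varphi$ is continuous on segments. It remains to prove that, for $c>\varphi(y)$ and $\varepsilon>0$, the set
$$W=\{z\in C\cap B(y,\varepsilon):\varphi(z)<c\}$$
meets $D$.

The points having a subgradient of norm at most $k$ form a closed set on which $\varphi$ is $k$-Lipschitz. By Baire's theorem in $\overline W$, there are $p\in W$ and a ball $B(p,\rho)\subset B(y,\varepsilon)$ such that $\varphi$ is Lipschitz on $\overline W\cap B(p,\rho)$. After reducing $\rho$, we have $\varphi\le c'$ on this set for some $c'<c$.

Thus $\varphi$ takes no value in $(c',c)$ on $C\cap B(p,\rho)$. By continuity on the segments issuing from $p$, the whole set $C\cap B(p,\rho)$ is contained in $W$. Hence $W$ meets $D$. ■

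**Corollary 4.4.** *Let $D$ be a dense subset of $C$.*

1) *Two functions that satisfy (A1)–(A4) and agree on $D\times D$ have the same solution set.*
2) *If $D$ is countable and $\operatorname{icr}C=\emptyset$, then there is no Borel map $\Theta:\mathbb R^{D\times D}\to H$ such that $\Theta(f|_{D\times D})=x_f$ for all $f\in\mathcal M(C)$.*

*Proof.* By Lemma 4.3, the two functions in 1) have the same sections at the points of $D$. Their operators coincide by Theorem 4.2, and so do their solution sets.

For 2), take $e$ from Theorem 3.4. Every continuous real function on $\mathbb R^{D\times D}$ is a pointwise limit of functions of finitely many coordinates. Every real Borel function on this space is of some countable Baire class [12, Theorem 24.3]. Hence, for any Borel map $\Theta$,
$$\Gamma(f)=\langle e,\Theta(f|_{D\times D})\rangle\,e/\|e\|^2$$
is an explicit procedure. Theorem 3.4 gives $f\in\mathcal M(C)$ with $\Theta(f|_{D\times D})\ne x_f$. ■

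**Remark 4.5.** Some assumption on $C$ is needed in Theorem 3.4, as the following standard argument shows. Let $H$ be separable, let $\operatorname{int}C\ne\emptyset$, and let $\{d_i\}$ be dense in $\operatorname{int}C$. For $f\in\mathcal M(C)$, select $u_i\in A_fd_i$. The nested sets
$$\{z\in C:\langle u_i,z-d_i\rangle\le0\text{ for }i\le n\}$$
contain $x_f$. The projections of a fixed point onto them converge strongly to a point $\bar x$ of their intersection.

By local boundedness, every $y\in\operatorname{int}C$ has some $u\in A_fy$ with $\langle u,\bar x-y\rangle\le0$. Taking $y=\bar x+t(z-\bar x)$, with $z\in\operator{int}C$ and $0<t<1$, gives $f(y,z)\ge0$. By (A3) and convexity, $\bar x=x_f$. So in this case a procedure of height one suffices.

## 5. Conclusion

On closed convex sets with empty intrinsic core, the conditions (A1)–(A4) are sufficient for proximal methods but not for any deterministic tower of explicit methods of countable height. This remains true under strong monotonicity. Some additional regularity, such as that imposed in [17], is therefore unavoidable on these sets, even though the values of the equilibrium function on a dense set determine the solution.

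Our examples have nonsmooth sections. The lower bound makes no claim about single-valued variational inequalities, or about randomized procedures.
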